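# The Exact Number of Nyström Centers for Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method builds a low rank surrogate of a kernel from randomly drawn centers. The standard theory asks for more centers than the maximal marginal degrees of freedom. This paper determines how many are actually needed if the kernel is analytic. We prove a sharp threshold, with leading constant one, and identify it as the infimum of the maximal marginal degrees of freedom over reweightings of the kernel. The design density need not be bounded from above or away from zero.

For entire kernels the threshold is the optimal rank, so that plain sampling is asymptotically as economical as the truncated eigendecomposition. For the Gaussian kernel on a compact design space, accuracy $\lambda$ takes $(1+o(1))(\ln\lambda^{-1}/\ln\ln\lambda^{-1})^d/d!$ centers, whatever the density. For normally distributed data, where the standard theory asks for more than $\lambda^{-1}$ centers, the true number is a constant times $(\ln\lambda^{-1})^d$, and we compute the constant. The proofs combine a leave-one-out argument with the propagation of smallness for plurisubharmonic functions.

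## 1 Introduction

Kernel ridge regression is among the best understood methods of nonparametric learning, but its direct implementation takes $O(n^3)$ operations for $n$ observations. The usual remedy is the *Nyström method* of Williams and Seeger [23]. It restricts the estimator to the span of $m$ kernel functions, whose centers are drawn uniformly from the data, and reduces the cost to $O(nm^2)$. Its value thus depends on the number of centers required for an accuracy $\lambda$, which in regression is the regularization parameter. Throughout, $\Lambda:=\ln(1/\lambda)$.

Bach [2] and Rudi et al. [20] control this number by the *maximal marginal degrees of freedom*
$$\mathcal N_\infty(\lambda):=\sup_{x\in\mathcal X}\langle k_x,(\lambda+L_k)^{-1}k_x\rangle_k,$$
where $L_k$ is the integral operator of the kernel. A number of centers of order $\mathcal N_\infty(\lambda)\Lambda$ is sufficient. Dommel [8] makes this condition explicit (see also [9]). For analytic radial kernels on $[0,1]^d$, and densities bounded from above and below, he proves $\mathcal N_\infty(\lambda)=O(\Lambda^{2d})$. Hence $O(\Lambda^{2d+1})$ centers suffice. He leaves more general domains open.

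The optimal rank, however, is only $O(\Lambda^d)$, and two lines of work come closer to it. The first gives up uniform sampling in favor of leverage scores (cf. [1, 20]), determinantal sampling (cf. [7]) or random pivoting (cf. [10]). The second estimates the error by the fill distance of the centers (cf. [4, 19]). For the Gaussian kernel on a cube and a density bounded from below, this yields the optimal rank up to a factor of order $\ln\Lambda$. Such logarithmic oversampling is typical for independent points (cf. [14]). Less is known if the density is not bounded from below. For normally distributed data one has $\mathcal N_\infty(\lambda)=\lambda^{-1}$, and error bounds for independent centers such as those in [12, 20] decay only algebraically in $m$.

This paper determines the required number of centers for analytic kernels, including its leading constant. We start from a mismatch in the existing theory. Replacing $k_x$ by $\sqrt{w(x)}\,k_x$ does not change the span of the selected kernel functions, but it does change $\mathcal N_\infty(\lambda)$. We therefore minimize over all weights $w\ge1$ and call the result the *balanced degrees of freedom* $\mathcal N_*(\lambda)$. The main theorem states that this many centers are both sufficient and necessary. We then show that $\mathcal N_*(\lambda)=O(\Lambda^d)$, and that it reduces to the optimal rank if the kernel is entire. Finally, we solve the model with Gaussian kernel and normally distributed data.

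Several ingredients have predecessors. Equalizing leverage scores by a reweighting is the idea behind Forster's radial isotropic position [11]. Our fixed point equation for the weight is close to the heuristic equation of Malzahn and Opper [16] for the posterior variance. The dimension counts in Section 5.3 follow the method of Landau [15], and their outcome is a discrete analogue of the comparison principle of Bedford and Taylor [3]. In one dimension, Gaussian interpolation reduces to polynomial interpolation (cf. [17]), which gives direct access to its error. Our argument for the randomness of the centers, in Section 5.2, needs no such formula.

**Outline of the paper.** Section 2 fixes the notation. Section 3 states the threshold theorem and its consequences. Section 4 discusses their scope, and Section 5 contains the proofs.

## 2 Preliminaries and notation

Let $\mathcal X\subset\mathbb R^d$ be closed, and let the *design measure* $P$ on $\mathcal X$ have a density $p$. Let $k$ be a bounded, continuous, positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_k$, and write $k_x:=k(\cdot,x)$. The operator $L_k:=\int k_x\otimes k_x\,P(dx)$ on $\mathcal H_k$ has eigenvalues $\mu_1\ge\mu_2\ge\dots$. The *optimal rank* and the *effective dimension* are
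$$\mathcal R(\lambda):=\#\{j:\mu_j>\lambda\},\qquad \mathcal N(\lambda):=\sum_j\frac{\mu_j}{\mu_j+\lambda}.$$

Centers drawn uniformly without replacement from an independent sample are themselves independent. We thus consider independent centers $x_1,x_2,\ldots\sim P$. Let $\Pi_m$ be the orthogonal projection onto the span of $k_{x_1},\dots,k_{x_m}$, and set
$$u_m(x):=\|(I-\Pi_m)k_x\|_k^2,\qquad e_m:=\|(I-\Pi_m)L_k^{1/2}\|^2 .$$
The supremum of $u_m$ is the largest entrywise error of the Nyström kernel $\langle\Pi_mk_x,k_y\rangle_k$. The number $e_m$ is the supremum of $\int f^2dP$ over all $f$ with $\|f\|_k\le1$ that vanish at the centers. Both decrease in $m$, and $\mu_{m+1}\le e_m\le\int u_m\,dP\le\sup_{\mathcal X}u_m$. The required numbers of centers,
$$M(\lambda):=\inf\{m:e_m\le\lambda\},\qquad M_\infty(\lambda):=\inf\{m:\sup\nolimits_{\mathcal X}u_m\le\lambda\},$$
therefore satisfy
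$$\mathcal R(\lambda)\le M(\lambda)\le M_\infty(\lambda).\tag{2.1}$$
The lower bound $\mathcal R(\lambda)$ applies to every choice of centers, and indeed to every approximating subspace.

A *weight* is a measurable function $v$ on $\mathcal X$ that lies between two positive constants. We set $L_k^v:=\int v(x)\,k_x\otimes k_x\,P(dx)$ and
$$B_v(x):=\langle k_x,(I+L_k^v)^{-1}k_x\rangle_k,\qquad \tau_v(x):=v(x)B_v(x).$$
The function $B_v$ decreases in $v$, while $\int\tau_v\,dP=\operatorname{tr}\big(L_k^v(I+L_k^v)^{-1}\big)$ increases in $v$. The constant weight $v=1/\lambda$ gives $\sup\tau_v=\mathcal N_\infty(\lambda)$ and $\int\tau_v\,dP=\mathcal N(\lambda)$.

Consider the norm $\|f\|_v^2:=\|f\|_k^2+\int vf^2dP$. For a closed subspace $V\subset\mathcal H_k$ let
$$B_{v,V}(x):=\sup\{f(x)^2:f\in V,\ \|f\|_v\le1\}=\sum_jf_j(x)^2,$$
where $(f_j)$ is any orthonormal basis of $V$ for this norm. Then $B_v=B_{v,\mathcal H_k}$. Completing $(f_j)$ to a basis of $\mathcal H_k$ shows that
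$$\int_AvB_{v,V}\,dP\le\int_A\tau_v\,dP\le\operatorname{codim}V+\int_AvB_{v,V}\,dP\tag{2.2}$$
for every measurable $A$. Taking for $V$ the orthogonal complement in $\mathcal H_k$ of a finite dimensional space $\mathcal W$, we get
$$\int\tau_v\,dP\le\dim\mathcal W+\int v(x)\operatorname{dist}(k_x,\mathcal W)^2\,P(dx).\tag{2.3}$$

Finally, note that
$$\sum_j\min(\mu_j,\lambda)\le2\lambda\mathcal N(\lambda).\tag{2.4}$$
The operator $(I-\Pi_m)L_k(I-\Pi_m)$ has trace $\int u_m\,dP$, and its $j$th eigenvalue is at most $\min(\mu_j,e_m)$. Hence
$$e_m\le\lambda\quad\Longrightarrow\quad\int u_m\,dP\le2\lambda\mathcal N(\lambda).\tag{2.5}$$

We write $P(\cdot)$ for the measure of subsets of $\mathcal X$ and $\Pr$ for probabilities over the centers. *With high probability* means with probability tending to one as $\lambda\to0$.

## 3 Main results

We define the *balanced degrees of freedom* by
$$\mathcal N_*(\lambda):=\inf_{v\ge1/\lambda}\ \sup_{x\in\mathcal X}\tau_v(x).\tag{3.1}$$
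For $v=w/\lambda$, the inner supremum is the maximal marginal degrees of freedom of the kernel $\sqrt{w(x)}\,k(x,y)\sqrt{w(y)}$. The monotonicity of $\int\tau_v\,dP$ shows that
$$\mathcal N(\lambda)\le\mathcal N_*(\lambda)\le\mathcal N_\infty(\lambda).$$

We work under the following assumptions.

**Assumption 1.** The set $\mathcal X$ is compact, and there is $c_0>0$ such that $\operatorname{vol}\big(\mathcal X\cap(x+[-r,r]^d)\big)\ge c_0r^d$ for all $x\in\mathcal X$ and $r\in(0,1]$. The density $p$ is positive almost everywhere on $\mathcal X$.

**Assumption 2.** The space $\mathcal H_k$ is infinite dimensional. The map $x\mapsto k_x$ extends to a holomorphic map $F$ from a connected open set $\Omega\subset\mathbb C^d$ containing $\mathcal X$ into the complexification of $\mathcal H_k$. The kernel is called *entire* if one can take $\Omega=\mathbb C^d$.

Assumption 1 covers every finite union of closures of bounded Lipschitz domains. The density may be unbounded, and it may approach zero arbitrarily fast.

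The extension in Assumption 2 exists for every real analytic kernel on a connected neighborhood of $\mathcal X$. Indeed, $\|\partial^\alpha k_x\|_k^2=\partial_x^\alpha\partial_y^\alpha k(x,y)|_{y=x}$, so that Cauchy's estimates make the Taylor series of $k_x$ converge. The same expansion at interior points of the cube applies to the analytic class in [8]. The inverse multiquadric kernel satisfies Assumption 2, and the Gaussian kernel is entire.

**Theorem 3.1 (Sharp threshold).** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. Then, with high probability,*
$$(1-\varepsilon)\,\mathcal N_*(\lambda^{1-\varepsilon})\le M(\lambda)\le M_\infty(\lambda)\le(1+\varepsilon)\,\mathcal N_*(\lambda^{1+\varepsilon}).\tag{3.2}$$
*Moreover, $\mathcal N_*(\lambda)=O(\Lambda^d)$.*

The exponents in (3.2) change $\Lambda$ by the factors $1\pm\varepsilon$. If $\mathcal N_*$ is regularly varying in $\Lambda$, then $M/\mathcal N_*$ and $M_\infty/\mathcal N_*$ therefore tend to one in probability. For entire kernels, the threshold meets the universal lower bound (2.1).

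**Theorem 3.2 (Optimality of plain sampling).** *Let Assumptions 1 and 2 hold with an entire kernel, and let $\varepsilon\in(0,1)$. Then, with high probability,*
$$\mathcal R(\lambda)\le M(\lambda)\le M_\infty(\lambda)\le(1+\varepsilon)\,\mathcal R(\lambda^{1+\varepsilon}).\tag{3.3}$$
*For the Gaussian kernel $k(x,y)=\exp(-|x-y|^2/(2\sigma^2))$ it holds, in probability, that*
$$M(\lambda)\sim M_\infty(\lambda)\sim\mathcal R(\lambda)\sim\frac1{d!}\Big(\frac{\Lambda}{\ln\Lambda}\Big)^d.\tag{3.4}$$

Thus, for the Gaussian kernel, no selection rule can save a fixed fraction of the centers as $\lambda\to0$. This remains true if the data form separate clusters of very different mass.

*Remark 3.3.* Neither $\mathcal N_\infty$ nor $\mathcal N$ can replace $\mathcal N_*$ in Theorem 3.1.

(i) For the Gaussian kernel and the uniform distribution on $[0,1]^d$, the quantity $\mathcal N_\infty(\lambda)$ is at least of order $\mathcal R(\lambda)^2$ (see Section 5.6).

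(ii) Let $k(x,y)=1/\cosh(x-y)$ on $[0,b]$, where $b\ge1$. Cauchy's determinant gives $u_m(x)=\prod_{i\le m}\tanh^2(x-x_i)$. Set
$$\gamma_P:=\min_{x\in[0,b]}\int\ln\coth^2(x-y)\,P(dy).$$
The law of large numbers, used at a minimizing point and uniformly for truncations of the integrand, yields $M_\infty(\lambda)\sim\Lambda/\gamma_P$. By Theorem 3.1, also $\mathcal N_*(\lambda)\sim\Lambda/\gamma_P$.

The uniform distribution has $\gamma_P\ge c/b$. Inserting the span of its centers into (2.3) shows that $\mathcal N(\lambda)\le Cb\Lambda$ for every design and small $\lambda$. The density proportional to $e^{-2x}$, however, has $\gamma_P\le Cbe^{-2b}$. Here $c$ and $C$ are absolute constants. Hence $\mathcal N_*/\mathcal N$ can be arbitrarily large, and Theorem 3.2 does not extend to all analytic kernels.

The next theorem concerns the classical model with unbounded design. Here $\mathcal N_\infty(\lambda)=\lambda^{-1}$, because the unit vectors $k_x$ tend weakly to zero as $|x|\to\infty$.

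**Theorem 3.4 (Normally distributed data).** *Let $k$ be the Gaussian kernel on $\mathcal X=\mathbb R^d$, and let $P$ be a normal distribution with nonsingular covariance matrix $\Sigma$. Set $a:=\sigma^2/(2\|\Sigma\|)$, where $\|\Sigma\|$ is the largest eigenvalue. Then, in probability,*
$$\lim_{m\to\infty}\frac{\ln e_m}{(d!\,m)^{1/d}}=-\ln(1+a)\qquad\text{and}\qquad M(\lambda)\sim\frac1{d!}\Big(\frac{\Lambda}{\ln(1+a)}\Big)^d.$$

If $\Sigma$ is a multiple of the identity, the known eigenvalues (cf. [18, Section 4.3.1]) give the same formula for $\mathcal R(\lambda)$, with $1+a+\sqrt{a^2+2a}$ in place of $1+a$. Plain sampling then loses exactly a constant factor. In particular, it attains the order $\Lambda^d$ that Burt et al. [7] obtain by determinantal sampling.

On compact design spaces, the order $\Lambda^d$ also holds with exponential confidence.

**Proposition 3.5 (Nyström method).** *Under Assumptions 1 and 2 there is a constant $C$ such that, for all sufficiently small $\lambda$ and all $\delta\in(0,1)$, the condition*
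$$m\ge\max\{C\Lambda^d,\ 8\ln(1/\delta)\}$$
*implies $\sup_{\mathcal X}u_m\le\lambda$ with probability at least $1-\delta$.*

The corresponding condition in [8] is of order $\Lambda^{2d}\ln\frac1{\lambda\delta}$.

*Remark 3.6.* The results transfer to regression by the bias-variance argument of Bach [2]. Let $z\in\mathbb R^n$ contain the values of any regression function at the sampling points, observed with centered, uncorrelated noise of variance $s^2$. Ridge regression with kernel matrix $\mathbf K$ has the in-sample risk
$$\mathcal E(\mathbf K)=n\lambda^2|(\mathbf K+n\lambda)^{-1}z|^2+\frac{s^2}{n}\operatorname{tr}\big(\mathbf K^2(\mathbf K+n\lambda)^{-2}\big).$$
If $m\ge M_\infty(\lambda^{1+\varepsilon})$, the Nyström matrix satisfies $0\preceq\mathbf K-\tilde{\mathbf K}\preceq n\lambda^{1+\varepsilon}$. Passing to $\tilde{\mathbf K}$ decreases the second term. By the resolvent identity, it increases the first by at most the factor $(1+\lambda^\varepsilon)^2$. Thus $\mathcal E(\tilde{\mathbf K})\le(1+\lambda^\varepsilon)^2\mathcal E(\mathbf K)$. For $\lambda=1/n$ this takes $O(n\ln^{2d}n)$ operations, compared with $O(n\ln^{4d+2}n)$ from the bound in [8].

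## 4 Summary and future research

For analytic kernels, the number of plain Nyström centers has a sharp threshold, given by the balanced degrees of freedom. For entire kernels it agrees with the optimal rank in the sense of (3.3). The reason is that analyticity carries accuracy from well sampled regions into poorly sampled ones. For normally distributed data, the same mechanism gives exponential convergence at an explicit rate.

The statements are asymptotic. They concern a fixed kernel, design and dimension, and they assume exact arithmetic. At moderate accuracy, adaptive selection can be considerably better (cf. the experiments in [10]), so a quantitative form of (3.2) would be useful. Kernels of finite smoothness are not covered. It would also be interesting to evaluate $\mathcal N_*$ for kernels that are not entire when $d\ge2$. Remark 3.3 and the work of Berman [5] on random interpolation nodes point to pluripotential theory for this purpose.

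## 5 Proofs

The logarithm of the error $u_m$ is plurisubharmonic. We first show that, at any fixed resolution, such functions have only finitely many upper profiles. The profile of $u_m$ can therefore change only a bounded number of times, and typically it is not affected by the removal of one center. This provides Lagrange functions with a common envelope. Two dimension counts then compare the envelope with an arbitrary weight, and a weight with nearly constant leverage $\tau_v$ shows that the comparison is sharp.

Assumptions 1 and 2 are in force until Section 5.7. After shrinking $\Omega$, the map $F$ is bounded on it. Multiplying $k$ by a constant merely rescales $\lambda$, and the assertions are insensitive to this since $\varepsilon$ is arbitrary. In Sections 5.1–5.5 we may thus assume that $\|F\|\le1$ on $\Omega$. As $P$ has full support, $L_k$ has infinite rank. Hence $\mathcal R$, $\mathcal N$ and $\mathcal N_*$ tend to infinity as $\lambda\to0$.

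Let $\mathcal U$ be the set of nonpositive plurisubharmonic functions on $\Omega$, including the constant $-\infty$. It contains $\Lambda^{-1}\ln\|TF\|^2$ for every linear contraction $T$. In particular,
$$\varphi_m:=\Lambda^{-1}\ln u_m\qquad\text{and}\qquad\Lambda^{-1}\ln B_v$$
extend to members of $\mathcal U$.

### 5.1 Propagation of smallness

Let $D(x,r)\subset\mathbb C^d$ be the open polydisc with center $x$ and radius $r$. The first lemma is a version of the classical two constants theorem with exponent close to one.

**Lemma 5.1.** *For all $c>0$ and $\theta\in(0,1)$ there is $R>2$ with the following property. If $x\in\mathbb R^d$, $r>0$, and $\varphi\le0$ is plurisubharmonic on $D(x,Rr)$, then*
$$\operatorname{vol}\Big\{y\in x+[-r,r]^d:\ \theta\varphi(y)<\sup_{D(x,2r)}\varphi\Big\}\le cr^d.$$

*Proof.* Let $x=0$ and $r=1$. It suffices to prove that $\sup_{D(0,2)}\varphi\le\theta\sup_E\varphi$ for every $E\subset[-1,1]^d$ of volume at least $c$. Indeed, the sets $\{\theta\varphi\le t\}$ with $t<\sup_{D(0,2)}\varphi$ then meet the cube in volume less than $c$.

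Let $d=1$. Fix $|z|<2$ with $\varphi(z)>-\infty$, and put $\rho:=R-2>9$. The Riesz decomposition on $D(z,\rho)$ reads
$$-\varphi=h+\int G(\cdot,\zeta)\,\nu(d\zeta),$$
where $h\ge0$ is harmonic, $\nu\ge0$, and $G$ is the Green function. Let $y\in E$, so that $|y-z|<3$.

If $|\zeta-z|\ge\sqrt\rho$, Harnack's inequality gives $G(y,\zeta)\le\frac{\sqrt\rho+3}{\sqrt\rho-3}\,G(z,\zeta)$. The same bound holds for $h$. If $|\zeta-z|<\sqrt\rho$, then $G(z,\zeta)=\ln(\rho/|\zeta-z|)\ge\frac12\ln\rho$ and
$$G(y,\zeta)\le\ln\frac{2\rho}{|y-\zeta|}\le G(z,\zeta)+\ln\Big(2+\frac6{|y-\zeta|}\Big).$$
The mean of the last term over $y\in E$ is bounded in terms of $c$ alone. For large $R$, the mean of $-\varphi$ over $E$ is therefore at most $-\varphi(z)/\theta$. This gives $\varphi(z)\le\theta\sup_E\varphi$.

Let $d>1$, and let $E'$ consist of those $y'\in[-1,1]^{d-1}$ over which the fiber of $E$ has length at least $2^{-d}c$. By Fubini's theorem, $\operatorname{vol}E'\ge c/4$. The univariate case gives $\varphi(z_1,y')\le\sqrt\theta\,\sup_E\varphi$ for $|z_1|<2$ and $y'\in E'$. The claim follows from the induction hypothesis for $\varphi(z_1,\cdot)$, the set $E'$ and the exponent $\sqrt\theta$. ∎

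We record a consequence for polynomials, which is a weak form of the Remez inequality of Brudnyi and Ganzburg [6]. Let $q$ have degree at most $n$, and let $\sup_{D(x,2r)}|q|=1$. Then
$$|q(z)|\le\max\Big(1,\frac{|z-x|_\infty}{2r}\Big)^n,\qquad\operatorname{vol}\{y\in x+[-r,r]^d:|q(y)|<R^{-n}\}\le cr^d,\tag{5.1}$$
where $R$ depends only on $c$ and $d$. The first bound is the maximum principle on complex lines through $x$. The second is Lemma 5.1 for $\ln|q|-n\ln R$ and $\theta=1/2$.

**Lemma 5.2.** *For $C>0$ let $\mathcal U_C:=\{\varphi\in\mathcal U:\sup_{\mathcal X}\varphi\ge-C\}$.*

*(i) For every $\gamma>0$ there is $K\ge1$ such that $P(\varphi<-K)\le\gamma$ for all $\varphi\in\mathcal U_C$.*

*(ii) For every $\delta>0$ there is a finite set $\mathcal G$ of step functions on $\mathcal X$ such that every $\varphi\in\mathcal U_C$ has a majorant $g\in\mathcal G$ with $P(\varphi<g-\delta)\le\delta$.*

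*(iii) For every $\theta\in(0,1)$ there is $\delta>0$ such that, for all $\varphi\in\mathcal U$ and $t\le0$, the condition $P(\varphi>t)\le\delta$ implies $\sup_{\mathcal X}\varphi\le\theta t$.*

*Proof.* For $r\le1$, the set $\mathcal X$ meets at most $C_1r^{-d}$ cubes $Q$ of a grid with mesh size $2r$. Let $x_Q$ be their centers. Given $\gamma$ and $\theta$, choose $c$ such that sets of volume at most $C_1c$ have $P$-measure at most $\gamma$. Take $R$ from Lemma 5.1, and then $r$ so small that all $D(x_Q,Rr)$ lie in $\Omega$. Let $b$ be the step function with value $\sup_{D(x_Q,2r)}\varphi$ on $Q$. Then
$$\varphi\le b\le0\ \text{ on }\mathcal X,\qquad P(\theta\varphi<b)\le\gamma.\tag{5.2}$$

A sequence of nonpositive subharmonic functions on a connected open set either tends to $-\infty$ uniformly on compact sets or has a subsequence that converges in $L^1_{\rm loc}$ (cf. [13, Theorem 4.1.9]). Hence $\mathcal U_C$ is bounded in $L^1_{\rm loc}(\Omega)$. For a fixed grid, $b$ is thus bounded from below uniformly on $\mathcal U_C$. Now (5.2) with $\theta=1/2$ gives (i).

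For (ii), take $K$ from (i) with $\gamma=\delta/2$. Use (5.2) again, with $\gamma=\delta/2$ and $(1-\theta)K\le\delta/2$. Outside a set of measure $\delta$ we have $\varphi\ge-K$ and $b\le\theta\varphi\le\varphi+\delta/2$. Let $g$ be $\max(b,-K)$, rounded up to a multiple of $\delta/2$. Only finitely many functions $g$ arise in this way.

For (iii), take $R$ from Lemma 5.1 with $c=c_0/3$. Fix $r\le1$ such that $D(x,Rr)\subset\Omega$ for all $x\in\mathcal X$. As $p>0$ almost everywhere, there is $\delta>0$ such that subsets of $\mathcal X$ with $P$-measure at most $\delta$ have volume at most $cr^d$. For $x\in\mathcal X$, the set $\{\varphi\le t\}$ then meets $x+[-r,r]^d$ in volume at least $2cr^d$. By Lemma 5.1, it contains a point $y$ with $\varphi(x)\le\theta\varphi(y)\le\theta t$. ∎

### 5.2 Leaving one center out

The following lemma is the only probabilistic step in the proof of Theorem 3.1.

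**Lemma 5.3.** *Let $C>0$ and $\delta\in(0,1)$. There is an integer $m_0$ with the following property. For every $\Lambda>0$, every bounded measurable $\psi$ on $\mathcal X$ and every integer $m_1\ge m_0$, there is a deterministic $m\in(m_1,m_1+m_0]$ such that, with probability at least $1-\delta$, either $\sup_{\mathcal X}\varphi_m<-C$ or the following holds.*

*There are a step function $g$, a set $S\subset\{1,\dots,m\}$ with $|S|\ge(1-\delta)m$, and unit vectors $\ell_i\in\mathcal H_k$, $i\in S$, such that*

*(a) $\ell_i(x_j)=0$ for all $j\le m$ with $j\ne i$, $\ \ell_i^2\le e^{\Lambda g}$ on $\mathcal X$, and $\ell_i(x_i)^2\ge e^{\Lambda(g(x_i)-\delta)}$;*

*(b) $\varphi_m\le g$ on $\mathcal X$ and $P(\varphi_m<g-\delta)\le\delta$;*

*(c) the function $h:=g-\psi$ satisfies $\big|\frac1m\#\{i\le m:h(x_i)>t\}-P(h>t)\big|\le\delta$ for all $t\in\mathbb R$.*

*Proof.* Put $\eta:=\delta^2/4$. Take $\mathcal G$ from Lemma 5.2(ii) with $\eta$ in place of $\delta$, and add the zero function to it. For $\varphi\in\mathcal U$, let $\Gamma\varphi$ be the pointwise minimum of all its majorants in $\mathcal G$. Then $\varphi\le\Gamma\varphi$, and
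$$P(\varphi<\Gamma\varphi-\eta)\le\eta\qquad\text{for }\varphi\in\mathcal U_C.\tag{5.3}$$
As $u_m$ is continuous, majorization of $\varphi_m$ by a step function is decided at countably many points. Hence $\Gamma\varphi_m$ is measurable in the centers.

The sequence $\varphi_m$ decreases, so its set of majorants in $\mathcal G$ increases. Consequently, $\Gamma\varphi_m\ne\Gamma\varphi_{m-1}$ for at most $|\mathcal G|$ values of $m$. If $m_0\ge|\mathcal G|/\eta$, some $m\in(m_1,m_1+m_0]$ thus satisfies
$$\Pr(\Gamma\varphi_m\ne\Gamma\varphi_{m-1})\le\eta.\tag{5.4}$$

Fix this $m$ and set $g:=\Gamma\varphi_m$. Define $\Pi^{(i)}$, $u^{(i)}$ and $\varphi^{(i)}$ like $\Pi_m$, $u_m$ and $\varphi_m$, but without the center $x_i$. Call $i$ *bad* if one of the following events occurs:

- $\Gamma\varphi^{(i)}\ne g$;
- $\varphi^{(i)}\in\mathcal U_C$ and $\varphi^{(i)}(x_i)<(\Gamma\varphi^{(i)})(x_i)-\eta$.

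The first has probability at most $\eta$ by (5.4) and exchangeability. So has the second, by (5.3) and the independence of $x_i$ and $\varphi^{(i)}$. By Markov's inequality, more than $\delta m$ indices are bad with probability at most $\delta/2$.

There are at most $2^{|\mathcal G|}$ possible functions $g$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, (c) fails with probability at most $2^{|\mathcal G|+1}e^{-2m\delta^2}$. This is at most $\delta/2$ for large $m_0$.

Suppose that neither failure occurs and that $\varphi_m\in\mathcal U_C$. Then (b) follows from (5.3). Moreover, every $\varphi^{(i)}\ge\varphi_m$ belongs to $\mathcal U_C$. Let $S$ consist of the indices that are not bad. For $i\in S$ we have $u^{(i)}\le e^{\Lambda g}$ and $u^{(i)}(x_i)\ge e^{\Lambda(g(x_i)-\delta)}$. The unit vector
$$\ell_i:=u^{(i)}(x_i)^{-1/2}(I-\Pi^{(i)})k_{x_i}$$
vanishes at the other centers. It satisfies $\ell_i^2\le u^{(i)}$, with equality at $x_i$. This is (a). ∎

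### 5.3 Comparison with a weight

We now compare the envelope $g$ with a weight $v=e^{-\Lambda\psi}$. Where $g$ lies above $\psi$, the number of centers is bounded by the total leverage. Where it lies below $\psi$, the reverse holds.

**Lemma 5.4.** *Let $v=e^{-\Lambda\psi}$ be a weight with $\tau_v\le N$, where $N\ge1$. Suppose that $g$, $S$ and the $\ell_i$ are as in Lemma 5.3, and that $9m^3Ne^{-\delta\Lambda}\le1$. Then, for all $t\ge0$,*
$$m\big(P(h>t+2\delta)-2\delta\big)\le\int_{\{h>t\}}\tau_v\,dP+1,\tag{5.5}$$
$$\int_{\{h\le-t-2\delta\}}\tau_v\,dP\le m\big(P(h\le-t)+2\delta\big)+1.\tag{5.6}$$

*Proof.* The hypothesis $\tau_v\le N$ means that
$$f(x)^2\le Ne^{\Lambda\psi(x)}\|f\|_v^2\qquad\text{for all }f\in\mathcal H_k,\ x\in\mathcal X.\tag{5.7}$$

For (5.5), let $J:=\{i\in S:h(x_i)>t+2\delta\}$, and let $V$ be the span of the $\ell_i$ with $i\in J$. By (a) we have $\dim V=|J|$, and by (c) this is at least the left side of (5.5).

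Let $f=\sum_{i\in J}c_i\ell_i$ with $\max|c_i|=1$. Using (5.7) at a center with $|c_i|=1$, we get $\|f\|_v^2\ge e^{\Lambda(t+\delta)}/N$. On the other hand, $\|f\|_k\le m$ and $vf^2\le m^2e^{\Lambda h}$. Hence
$$\|f\|_k^2+\int_{\{h\le t\}}vf^2dP\le2m^2e^{\Lambda t}\le\frac1m\|f\|_v^2 .$$
By homogeneity, $\int_{\{h>t\}}vf^2dP\ge(1-1/m)\|f\|_v^2$ for all $f\in V$. Summing over an orthonormal basis gives $\int_{\{h>t\}}vB_{v,V}\,dP\ge|J|-1$. Now (2.2) yields (5.5).

For (5.6), let $J:=\{i\in S:h(x_i)>-t\}$, and let $V$ consist of the functions that vanish at all $x_j$ with $j\le m$ and $j\notin J$. By (c),
$$\operatorname{codim}V\le m\big(P(h\le-t)+2\delta\big).$$
Let $f\in V$ with $\|f\|_v\le1$, and put $c_i:=f(x_i)/\ell_i(x_i)$ for $i\in J$. By (5.7) and (a), we have $c_i^2\le b^2:=Ne^{\Lambda(t+\delta)}$.

The function $f_0:=f-\sum_{i\in J}c_i\ell_i$ vanishes at all $m$ centers and has norm $\|f_0\|_k\le1+mb$. Thus $|f_0|\le(1+mb)\sqrt{u_m}$. With (a) and (b) it follows that
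$$f^2\le(1+2mb)^2e^{\Lambda g}\le9m^2b^2e^{\Lambda g}.$$
On $\{h\le-t-2\delta\}$ we conclude that $vB_{v,V}\le9m^2Ne^{-\delta\Lambda}\le1$. Now (2.2) yields (5.6). ∎

**Proposition 5.5.** *Fix $C>0$, $\alpha\in(0,1/2)$ and $s\in(0,1)$. For each small $\lambda$, let $v=e^{-\Lambda\psi}$ be a deterministic weight with $\tau_v\le N$, where $N=N(\lambda)\to\infty$ and $\ln N=o(\Lambda)$.*

*(i) Let $m_+:=\lfloor(1+2\alpha)N\rfloor$. With high probability, $\sup_{\mathcal X}\varphi_{m_+}<-C$ or $P(\varphi_{m_+}>\psi+s)\le s$.*

*(ii) Let $m_-:=\lceil(1-2\alpha)N\rceil$. If $v\le e^{C\Lambda}$ and $\int\tau_v\,dP\ge(1-\alpha s/2)N$, then $P(\varphi_{m_-}<\psi-s)\le s$ with high probability.*

*Proof.* Fix an integer $j\ge16/(\alpha s)$. Put $\delta:=j^{-2}$ and $T:=\{0,2\delta,\dots,2(j-1)\delta\}$. We show that each statement holds with probability at least $1-\delta$ once $\lambda$ is small. This suffices, as $j$ can be arbitrarily large. The numbers $m$ below are of order $N$. For small $\lambda$, they therefore satisfy $m\ge j$ and the size condition of Lemma 5.4.

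(i) Lemma 5.3 provides an $m$ with $(1+\alpha)N\le m\le m_+$. As $\varphi_{m_+}\le\varphi_m$, we may assume that (a)–(c) hold. The $j$ sets $\{t<h\le t+2\delta\}$, $t\in T$, are disjoint, so one of them has measure at most $1/j$. For this $t$, put $y:=P(h>t+2\delta)$. By (5.5),
$$m(y-2\delta)\le N(y+1/j)+1.$$
Dividing by $m$ gives $\alpha y/(1+\alpha)\le4/j$, and hence $y\le s$. The claim follows, since $\varphi_{m_+}\le g$ and $t+2\delta\le2/j\le s$.

(ii) Lemma 5.3 provides an $m$ with $m_-\le m\le(1-\alpha)N$. By (2.3),
$$\int vu_m\,dP\ge(1-\alpha/2)N-m\ge1.$$
Thus $\sup_{\mathcal X}u_m\ge e^{-C\Lambda}$, which excludes the first alternative in Lemma 5.3.

Since $\tau_v\le N$, the hypothesis implies $\int_A\tau_v\,dP\ge N(P(A)-\alpha s/2)$ for every measurable $A$. Choose $t\in T$ with $P(-t-2\delta<h\le-t)\le1/j$, and put $y:=P(h\le-t-2\delta)$. By (5.6),
$$N(y-\alpha s/2)\le m(y+1/j+2\delta)+1.$$
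Dividing by $N$ gives $\alpha y\le\alpha s/2+4/j$, and hence $y\le3s/4$. By (b), outside a set of measure $y+\delta\le s$ we have
$$\varphi_{m_-}\ge\varphi_m\ge g-\delta\ge\psi-3/j\ge\psi-s.\qquad∎$$

### 5.4 Balanced weights

Part (ii) of the proposition needs a weight whose leverage is constant on most of $\mathcal X$. The next lemma constructs it.

**Lemma 5.6.** *Let $1\le N<\mathcal N_*(\lambda)$ and $W\ge1/\lambda$. There is a weight with $v=\min(W,N/B_v)$. It satisfies $\tau_v\le N$, with equality on $\{B_v\ge N/W\}$. Moreover, $\sup_{\mathcal X}B_v>\lambda$.*

*Proof.* The map $v\mapsto\min(W,N/B_v)$ is order preserving. Its iterates, started at the constant $W$, therefore decrease. They are bounded from below by $\min(W,N)$, since $B_v\le1$. By dominated convergence, the associated operators $L_k^v$ converge in norm. The limit is thus a fixed point, and the statements on $\tau_v$ follow from the equation.

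As $\sup\tau_v<\mathcal N_*(\lambda)$, this weight is not admissible in (3.1). So $v(x)<1/\lambda\le W$ at some point $x$, and there $B_v(x)=N/v(x)>\lambda$. ∎

We also need a standard approximation. Cover $\mathcal X$ by finitely many polydiscs $D(y,r)$ with $D(y,3r)\subset\Omega$. Take the real and imaginary parts of the Taylor coefficients of $F$ at the points $y$, up to degree $n$ in each variable. They span a space of dimension $O(n^d)$, whose distance from every $k_x$ is $O(2^{-n})$. Hence there are subspaces $\mathcal W_\lambda$ with
$$\dim\mathcal W_\lambda=O(\Lambda^d),\qquad\sup_{x\in\mathcal X}\operatorname{dist}(k_x,\mathcal W_\lambda)^2\le\lambda.\tag{5.8}$$
By (2.3), it follows that $\mathcal N(\lambda)=O(\Lambda^d)$.

**Proposition 5.7.** *It holds that $\mathcal N_*(\lambda)=O(\Lambda^d)$. If the kernel is entire and $\varepsilon>0$, then $\mathcal N_*(\lambda)\le(1+\varepsilon)\mathcal R(\lambda^{1+\varepsilon})$ for small $\lambda$.*

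*Proof.* Let $N:=\mathcal N_*(\lambda)-1$ and $K\ge1$. Take $v$ from Lemma 5.6 with $W=N\lambda^{-K}$. Then $\beta:=\Lambda^{-1}\ln B_v$ belongs to $\mathcal U_1$. Since $v\le W$,
$$N\,P(\beta\ge-K)\le\int\tau_v\,dP\le\mathcal N(\lambda^K/N).\tag{5.9}$$
Choose $K$ from Lemma 5.2(i) with $C=1$ and $\gamma=1/2$. As $N\le\mathcal N_\infty(\lambda)\le1/\lambda$, we obtain $N\le2\mathcal N(\lambda^{K+1})=O(\Lambda^d)$.

Now let the kernel be entire. Fix $\eta\in(0,1)$ and take $K=1+\eta$ instead. Choose $r$ with $\mathcal X\subset[-r,r]^d$, and $c$ such that sets of volume at most $cr^d$ have $P$-measure at most $\eta$. Choose $\theta<1$ with $\theta K>1$. Let $R$ be as in Lemma 5.1, and put $\kappa:=\sup_{D(0,Rr)}\|F\|^2$.

That lemma, applied to $\beta-\Lambda^{-1}\ln\kappa$, shows that $\theta\beta\ge-1-o(1)$ outside a set of measure $\eta$. Hence $P(\beta\ge-K)\ge1-\eta$ for small $\lambda$. By the first part, $N\le\lambda^{-\eta}$. With $t:=\lambda^{1+3\eta}$, the bounds (5.9) and (2.4) give
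$$(1-\eta)N\le\mathcal N(\lambda^{1+2\eta})\le\mathcal R(t)+\lambda^{-1-2\eta}\sum_j\min(\mu_j,t)\le\mathcal R(t)+2\lambda^\eta\mathcal N(t).$$
The last term tends to zero. As $\eta$ is arbitrary, the assertion follows. ∎

### 5.5 Proof of the main result

*Proof of Theorem 3.1.* The bound on $\mathcal N_*$ is Proposition 5.7. It also ensures that $\ln N=o(\Lambda)$ for both choices of $N$ below. We use Proposition 5.5 with $\alpha=\varepsilon/3$.

*Upper bound.* Let $N:=\mathcal N_*(\lambda^{1+\varepsilon})+1$. By (3.1), there is a weight with $\tau_v\le N$ and $\psi\le-1-\varepsilon$. Take $\delta$ from Lemma 5.2(iii) with $\theta=1/(1+\varepsilon/2)$.

Apply Proposition 5.5(i) with $C=1$ and $s=\min(\delta,\varepsilon/2)$. With high probability, either $\sup_{\mathcal X}\varphi_{m_+}<-1$ or $P(\varphi_{m_+}>-1-\varepsilon/2)\le\delta$. In the second case, Lemma 5.2(iii) gives $\sup_{\mathcal X}\varphi_{m_+}\le-1$. In both cases $\sup_{\mathcal X}u_{m_+}\le\lambda$. For small $\lambda$ we conclude that
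$$M_\infty(\lambda)\le m_+\le(1+\varepsilon)\mathcal N_*(\lambda^{1+\varepsilon}).$$

*Lower bound.* Take $\delta$ from Lemma 5.2(iii) with $\theta=(1-\varepsilon)/(1-\varepsilon/2)$, and put $s:=\min(\delta/2,\varepsilon/4)$. Take $K$ from Lemma 5.2(i) with $C=1$ and $\gamma=\alpha s/2$.

Let $N:=\mathcal N_*(\lambda^{1-\varepsilon})-1$ and $W:=N\lambda^{-K}$. Let $v$ be the weight from Lemma 5.6, with $\lambda^{1-\varepsilon}$ in place of $\lambda$. Then $\beta:=\Lambda^{-1}\ln B_v$ satisfies $\sup_{\mathcal X}\beta>-(1-\varepsilon)$. Parts (i) and (iii) of Lemma 5.2 give
$$\int\tau_v\,dP\ge N\,P(\beta\ge-K)\ge(1-\alpha s/2)N,\qquad P(\beta>-1+\varepsilon/2)>\delta.$$
Proposition 5.5(ii) thus applies with $C=K+1$. Further, $v\le N/B_v$ means that $\psi\ge\beta-\Lambda^{-1}\ln N$.

With high probability, we therefore have $u_{m_-}\ge\lambda^{1-\varepsilon/4}/N$ on a set of measure at least $\delta/2$. Since $N$ and $\mathcal N(\lambda)$ are $O(\Lambda^d)$, this implies $\int u_{m_-}dP>2\lambda\mathcal N(\lambda)$ for small $\lambda$. By (2.5) we get $e_{m_-}>\lambda$, and hence
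$$M(\lambda)>m_-\ge(1-\varepsilon)\mathcal N_*(\lambda^{1-\varepsilon}).\qquad∎$$

*Proof of Proposition 3.5.* Take $K$ from Lemma 5.2(i) with $C=1$ and $\gamma=1/2$. Call step $i$ a *success* if $u_{i-1}(x_i)\ge\lambda^K$. As long as $\sup_{\mathcal X}u_{i-1}>\lambda$, a success has conditional probability at least $1/2$.

Let $N=O(\Lambda^d)$ be the dimension of the space $\mathcal W_{\lambda^{4K}}$ in (5.8), and suppose that there are $2N$ successes. By Gram–Schmidt orthogonalization, the kernel matrix of these centers has determinant at least $\lambda^{2KN}$.

This matrix has trace at most $2N$. It is also the sum of a matrix of rank at most $N$ and a positive semidefinite matrix of trace at most $2N\lambda^{4K}$. Its determinant is thus at most $(2N)^{2N}\lambda^{4KN}$, which is a contradiction for small $\lambda$.

For $m\ge8N$, Hoeffding's inequality now gives
$$\Pr\big(\sup\nolimits_{\mathcal X}u_m>\lambda\big)\le\Pr\big(\operatorname{Bin}(m,1/2)<2N\big)\le e^{-m/8}.\qquad∎$$

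### 5.6 The Gaussian kernel

By scaling the design space we may take $\sigma=1$. The space $\mathcal H_k$ then consists of the functions $f(x)=e^{-|x|^2/2}q(x)$, where $q=\sum_\nu q_\nu z^\nu$ is entire with real coefficients and
$$\|f\|_k^2=\sum_\nu\nu!\,q_\nu^2=\pi^{-d}\int_{\mathbb C^d}|q(z)|^2e^{-|z|^2}dz<\infty\tag{5.10}$$
(cf. [21]). This holds on every $\mathcal X$ of positive volume, because such a set determines $q$. The Cauchy–Schwarz inequality gives $|q(z)|^2\le e^{|z|^2}\|f\|_k^2$.

*Proof of Theorem 3.2.* The bounds (3.3) follow from (2.1), Theorem 3.1 and Proposition 5.7, each applied with a smaller $\varepsilon$. It remains to compute $\mathcal R(\lambda)$. Asymptotics of this kind go back to Widom [22], and we give a short argument for our class of densities.

The polynomials of degree at most $n$ form a space of dimension $N_n=\binom{n+d}{d}$. If $q$ has no terms of degree at most $n$, then
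$$f(x)^2\le\|f\|_k^2\,e^{-|x|^2}\sum_{j>n}\frac{|x|^{2j}}{j!}\le\|f\|_k^2\,\frac{|x|^{2n+2}}{(n+1)!}.$$
By the min-max principle, $\mu_{N_n+1}\le C^n/n!$ for $n\ge1$.

Conversely, let $\deg q\le n$. Choose $r\ge1$ with $\mathcal X\subset[-r,r]^d$, and normalize $\sup_{D(0,2r)}|q|=1$. Parseval's identity on the unit torus gives $\sum q_\nu^2\le1$, and so $\|f\|_k^2\le n!$. By (5.1) with small $c$, we have $|q|\ge R^{-n}$ on a set of $P$-measure at least $1/2$. Hence
$$\|f\|_k^2\le C^nn!\int f^2dP\qquad\text{whenever }\deg q\le n,\tag{5.11}$$
and $\mu_{N_n}\ge C^{-n}/n!$.

Since $\ln n!\sim n\ln n$ and $N_n\sim n^d/d!$, the two eigenvalue bounds give $\mathcal R(\lambda)\sim(\Lambda/\ln\Lambda)^d/d!$. Together with (3.3), this proves (3.4). ∎

To verify Remark 3.3(i), let $n:=\lfloor\Lambda/(2\ln\Lambda)\rfloor$ and $j:=\lfloor n/d\rfloor$. Let $q$ be the moment function of [8] at the corner $0$, that is, the tensor product of the Legendre reproducing kernels of degree $j$. It satisfies $q(0)=\int q^2dP=(j+1)^{2d}$. By (5.11) we have $\lambda\|f\|_k^2\le\int f^2dP\le\int q^2dP$ for small $\lambda$, and thus
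$$\mathcal N_\infty(\lambda)\ge\frac{f(0)^2}{\lambda\|f\|_k^2+\int f^2dP}\ge\frac{(j+1)^{2d}}2 .$$

### 5.7 Normally distributed data

*Proof of Theorem 3.4.* After scaling, translation and rotation, we have $\sigma=1$, the measure $P$ is centered, and the first axis is a direction of largest variance. Then $p(x)\le p(0)e^{-a|x|^2}$, with equality on this axis. Put $n:=(d!\,m)^{1/d}$, and fix a small $\varepsilon>0$. We prove the limit for $e_m$. The formula for $M(\lambda)$ then follows from the monotonicity of $e_m$.

*Upper bound.* Choose $r\ge1$ with $P([-r,r]^d)>1-\varepsilon/2$. With probability tending to one, at least $(1-\varepsilon/2)m$ centers fall into this cube. The successive centers in the cube are independent, and their law satisfies Assumption 1. By (3.4), about $(1-\varepsilon)^dm$ of them achieve the accuracy $n^{-(1-\varepsilon)n}$. With probability tending to one, we thus have $u_m\le n^{-(1-\varepsilon)n}$ on the cube.

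On this event, let $f=e^{-|x|^2/2}q$ have norm one and vanish at the centers, so that $f^2\le u_m$. Put $b:=1-2\varepsilon$. Apply Lemma 5.1 to $\ln|q|^2-dR^2r^2$, with $c=1$ and $\theta(1-\varepsilon)>b$. For large $n$, uniformly in $f$, it gives $|q(z)|^2\le n^{-bn}$ for all complex $z$ with $|z|\le1$.

Further, $|q(z)|^2\le e^n$ for $|z|=\sqrt n$. On complex lines through the origin, the maximum principle for $\ln|q(z)|^2-bn\ln(|z|^2/n)$ yields
$$|q(z)|^2\le e^n\big(|z|^2/n\big)^{bn}\qquad\text{for }1\le|z|\le\sqrt n.$$
We split $\int f^2dP$ at the radii $1$ and $\sqrt n$, and use $f^2\le1$ on the outer part. This gives
$$e_m\le n^{-bn}+\exp\Big(n\max_{t>0}\big[1+b\ln t-(1+a)t\big]+o(n)\Big)+e^{-an+o(n)}.$$
The maximum equals $1-b+b\ln\frac b{1+a}$, which tends to $-\ln(1+a)$ as $\varepsilon\to0$. Since $a\ge\ln(1+a)$, the upper bound follows.

*Lower bound.* We construct a function that vanishes at all centers and behaves like a monomial of degree about $n$. Put
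$$\eta:=\varepsilon^2,\qquad n_0:=\lceil\eta n\rceil,\qquad n_1:=\lceil n\rceil,\qquad n_2:=\lceil(1+\varepsilon)n\rceil.$$
Then $N_{n_1}>m$ and $N_{n_0}>\eta^dm$.

For each $i\le m$ there is thus a real polynomial $q_i\ne0$ of degree at most $n_1$ that vanishes at the other centers. We choose it as a measurable function of those centers and normalize $\sup_{D(0,2r)}|q_i|=1$. Call $i$ *good* if $x_i\in[-r,r]^d$ and $|q_i(x_i)|\ge R^{-n_1}$.

By (5.1) and independence, we can fix $r$ and $R$, independently of $m$, such that $i$ is good with probability at least $1-\eta^{d+1}$. By Markov's inequality, at most $\eta^dm$ indices fail to be good, with probability at least $1-\eta$. In that case some real polynomial $q_0\ne0$ of degree at most $n_0$ vanishes at the corresponding centers.

Let $y:=(\sqrt{n/(1+a)},0,\dots,0)$, and normalize $\sup_{D(y,2\varepsilon\sqrt n)}|q_0|=1$. With $\xi(z)$ denoting the first coordinate of $z$, set
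$$w:=\sum_{i\text{ good}}\xi(x_i)^{n_2}\frac{q_i}{q_i(x_i)},\qquad q:=q_0\cdot(\xi^{n_2}-w),\qquad f:=e^{-|x|^2/2}q.$$
Then $f$ vanishes at all $m$ centers. By (5.1), for large $n$,
$$|w(z)|\le C_\varepsilon^n(1+|z|^{n_1}),\qquad|q_0(z)|^2\le\Big(\frac{1+|z|/\sqrt n}{\varepsilon}\Big)^{2n_0}\le(2/\varepsilon)^{2n_0}e^{2\eta|z|^2}.$$

In what follows, $n$ is large, and the constants in $O(\varepsilon n)$ depend only on $d$ and $\Sigma$. We insert the last two bounds into (5.10) and use
$$\pi^{-d}\int_{\mathbb C^d}|z|^{2j}e^{-t|z|^2}dz=t^{-j-d}\,\frac{(j+d-1)!}{(d-1)!}.$$
The contribution of $w$ is negligible, because $n_2!/n_1!$ grows faster than exponentially in $n$. With Stirling's formula,
$$\|f\|_k^2\le n_2!\,e^{O(\varepsilon n)}=n^{n_2}e^{-n+O(\varepsilon n)}.$$

Now consider the cube $Q:=y+[-\varepsilon\sqrt n,\varepsilon\sqrt n]^d$. As $n^{(n_2-n_1)/2}$ also grows faster than exponentially, we have $|w|\le\xi^{n_2}/2$ on $Q$. Moreover, $e^{-|x|^2}p(x)\ge e^{-n-O(\varepsilon n)}$ on $Q$. By (5.1), $|q_0|\ge e^{-O(\varepsilon n)}$ on at least half of $Q$. Therefore
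$$\int f^2dP\ge\Big(\frac n{1+a}\Big)^{n_2}e^{-n-O(\varepsilon n)}.$$
Dividing by $\|f\|_k^2$, we obtain $e_m\ge(1+a)^{-n}e^{-O(\varepsilon n)}$ with probability at least $1-\varepsilon^2$. As $\varepsilon$ is arbitrary, the proof is complete. ∎
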